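# Near-Optimal Regret in Rich-Observation POMDPs via Observation-Wise Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revealing partially observable Markov decision processes (POMDPs) admit $\sqrt K$ regret over $K$ episodes when the number of observations is small. With rich observations and function approximation, existing guarantees rely on forced random actions and give only $K^{2/3}$ regret. We determine the form of the minimax regret in this setting. If $n$ bounds the numbers of states and actions, the horizon, the inverse revealing constant and the log-size of the model class, then for $\mathrm{polylog}(K)\le n\le K^{c}$ the minimax regret is
$$\sqrt K\cdot n^{\Theta(\log\log_n K)}.$$
The optimal exponent of $K$ is therefore $1/2$, yet no algorithm attains $\sqrt K$ regret with an overhead polynomial in $n$ and $\log K$. The upper bound is achieved by optimistic maximum likelihood estimation with no forced exploration. Our analysis extracts a separate experiment design for each observation from the policies the algorithm plays, and these designs remain valid after a small fraction of histories is deleted.

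## 1 Introduction

In a POMDP, an agent must collect reward while seeing only noisy observations of the state of its environment. Learning a general POMDP can take exponentially many episodes (Krishnamurthy et al., 2016). The problem becomes tractable when the POMDP is *revealing*, meaning that different distributions over the hidden state produce noticeably different distributions over the current observation.

When there are few observations, revealing POMDPs can be learned with $\sqrt K$ regret (Liu et al., 2022). This bound grows polynomially with the number of observations, so it says little when an observation is an image or a piece of text. For such problems, a line of work replaces the number of observations by the log-size of a model class. These methods find an $\epsilon$-optimal policy in $\mathrm{poly}/\epsilon^2$ episodes, but they collect their data by inserting uniformly random actions. Each such episode may lose a constant amount of reward, and the resulting regret is $K^{2/3}$.

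It has not been known whether this loss is necessary, and neighboring problems point in opposite directions. If the observation determines the state, $\sqrt K$ regret is possible with rich observations (Dong et al., 2020; Xie et al., 2023). If several steps are needed to reveal the state, $K^{2/3}$ is unavoidable even with few observations (Chen et al., 2023b). We settle the case in between. The exponent of $K$ is $1/2$, but there is an unavoidable overhead that is slightly more than polynomial.

### 1.1 Contributions

Consider $\alpha$-revealing POMDPs with $S$ states, $A$ actions, horizon $H$, an arbitrary observation space, and a model class $\Theta$.

- We show that the OMLE algorithm of Liu et al. (2022) has regret
$$\alpha^{-1}\sqrt{K\log|\Theta|}\cdot(SAH\log K)^{O(\log\log K)}.$$
To our knowledge, this is the first improvement on $K^{2/3}$ with no dependence on the number of observations and no exponential dependence on the horizon. When the emission densities have a bounded envelope, the overhead is polynomial.
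- We show that the exponent $\log\log K$ is necessary. In particular, no algorithm has regret $\mathrm{poly}(S,A,H,\alpha^{-1},\log|\Theta|,\log K)\cdot\sqrt K$.
- We introduce an experiment design that dominates the tail probabilities of the belief state. This lets us transfer estimation guarantees between policies even when the guarantees fail on rare histories.

## 2 Related Work

**Revealing POMDPs with Few Observations.** Jin et al. (2020) gave a polynomial sample complexity for exploration in undercomplete POMDPs. Liu et al. (2022) introduced OMLE and proved a $\sqrt K$ regret bound polynomial in the number of observations. Chen et al. (2023b) sharpened this bound and proved a $K^{2/3}$ lower bound for multi-step revealing POMDPs. Our lower bound borrows their idea of making informative actions costly. It needs a different mechanism, since our states must be revealed at every step under every action.

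**POMDPs with Function Approximation.** Polynomial PAC bounds are known for linear POMDPs (Cai et al., 2022) and for general model classes (Zhan et al., 2023; Chen et al., 2023a; Liu et al., 2023). Uehara et al. (2022) give model-free guarantees for short-memory policies. The closest result to ours is the $\widetilde O(S^2AH^2\log|\Theta|/(\alpha^2\epsilon^2))$ sample complexity of Chen et al. (2023a), stated for a slightly different normalization of $\alpha$. It yields $K^{2/3}$ regret by exploring and then committing. Like the model-based works above, we decompose errors using observable operators (Jaeger, 2000).

**Designs and Potential Arguments.** We use the determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008) and the bucketing argument behind the eluder dimension (Russo and Van Roy, 2013). Running a potential argument separately for each context and then averaging appears in Xu and Zeevi (2020) and Xie et al. (2023). In those settings the potential is a visit count. Here it must track a distribution over beliefs, and errors at one step corrupt the data available at later steps.

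## 3 Preliminaries

We write $\mathrm{TV}$ for total variation distance and $D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for squared Hellinger distance. Recall that $\|P-P'\|_1\le 2D(P,P')$.

**Partially Observable Markov Decision Processes.** A POMDP $\theta$ has states $[S]$, actions $[A]$, horizon $H$, and an observation space $\mathcal O$ with a complete $\sigma$-finite base measure. It is specified by an initial distribution $\mu$, emission densities $\mathbb O_h(o|s)$, and column-stochastic transition matrices $\mathbb T_{h,a}$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and plays $a_h$, and the state moves according to $\mathbb T_{h,a_h}$.

Let $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and $\tau=\tau_{H+1}$. A policy gives action probabilities $\pi(a|\tau_h,o_h)$, and $\pi(\tau_h)$ denotes their product along $\tau_h$. The law $\mathbb P^\pi_\theta$ of a trajectory has density $\pi(\tau)p_\theta(\tau)$, where $p_\theta$ does not depend on $\pi$. The rewards $r_h(o_h,a_h)\ge0$ are known and sum to at most $1$. We write $V_\theta(\pi)$ for the expected total reward and $\pi_\theta$ for an optimal policy.

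**Regret Minimization.** The learner plays policies $\pi_1,\dots,\pi_K$, with $K\ge2$, in an unknown POMDP $\theta^\star$. Its regret is
$$\mathcal R_K=\sum_{t=1}^K\big(V_{\theta^\star}(\pi_{\theta^\star})-V_{\theta^\star}(\pi_t)\big).$$

### 3.1 Revealing POMDPs

**Definition 3.1 (Revealing POMDP).** A POMDP is $\alpha$-revealing, for $\alpha\in(0,1]$, if
$$\Big\|\sum_s x_s\,\mathbb O_h(\cdot|s)\Big\|_1\ge\alpha\|x\|_1\qquad\text{for all }h\in[H],\ x\in\mathbb R^S.$$

Up to a constant factor, this is the observability condition of Golowich et al. (2022). For finite $\mathcal O$, the singular value condition of Liu et al. (2022) implies it with a loss of $\sqrt S$.

**Assumption 1 (Realizability).** The learner knows a finite class $\Theta$ of $\alpha$-revealing POMDPs that contains $\theta^\star$.

## 4 Regret Minimization with Rich Observations

We analyze the following algorithm of Liu et al. (2022).

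> **Algorithm 1** Optimistic Maximum Likelihood Estimation (OMLE)
>
> **input:** class $\Theta$, confidence $\delta$. Set $\iota=\log(2|\Theta|/\delta)$.
>
> **for** $t=1,\dots,K$:
> 1. $\Theta_t\leftarrow\{\theta\in\Theta:\sum_{i<t}\log p_\theta(\tau^i)\ge\max_{\theta'\in\Theta}\sum_{i<t}\log p_{\theta'}(\tau^i)-\iota\}$.
> 2. $\theta_t\leftarrow\arg\max_{\theta\in\Theta_t}V_\theta(\pi_\theta)$.
> 3. Play $\pi_t=\pi_{\theta_t}$ and record the trajectory $\tau^t$.

**OMLE Description.** The algorithm keeps the models of nearly maximal likelihood and follows the most optimistic one for a whole episode. Unlike the variants used in the PAC literature, it never inserts a random action.

### 4.1 Main Results

Fix any $\Gamma\ge960\,S^3AH\lceil\log_2K\rceil^2$, and let
$$J=\lceil\log_2(1+\log_\Gamma K)\rceil.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, OMLE satisfies*
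$$\mathcal R_K\le\alpha^{-1}\,\Gamma^{J+2}\sqrt{\beta K},\qquad\beta=3\log(2|\Theta|/\delta)+2.$$

The proofs for this subsection are in Appendix C. Theorem 1 gives every exponent above $1/2$ with a polynomial overhead.

**Corollary 1.** *On the same event, for every $\varsigma\in(0,1]$,*
$$\mathcal R_K\le\alpha^{-1}\,\Gamma^{4+\log_2(1/\varsigma)}\sqrt\beta\cdot K^{1/2+\varsigma}.$$

The factor $\Gamma^J$ comes from models whose states emit observations that are rare under the true model. It disappears when the emissions share an envelope. Define
$$\kappa=\max_h\int\max_{\theta\in\Theta,\,s\in[S]}\mathbb O^\theta_h(o|s)\,do.$$

**Theorem 2.** *On the same event, $\mathcal R_K\le\alpha^{-1}\Gamma^2\sqrt{\kappa\beta K}$.*

For example, $\kappa\le C$ if all emissions have density at most $C$ with respect to one probability measure. Similarly, $\kappa\le d$ if all emissions are mixtures of $d$ fixed distributions.

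**Remark 4.1 (Restricted Policies).** The proofs use only optimism and closeness in total variation. They apply unchanged to any known trajectory-level reward in $[0,1]$. They also apply when $\pi_\theta$ is the best policy for $\theta$ in an arbitrary policy class, in which case the learner never leaves that class.

### 4.2 Square-Root Regret with Polynomial Overhead is Impossible

The growing exponent in Theorem 1 is a property of the problem.

**Theorem 3.** *Let $G\ge\max\{2,\log_2K\}$ be a power of two, and suppose that $L:=\lfloor\log_2\log_GK\rfloor-7\ge2$. There is a class $\Theta$ of $\alpha$-revealing POMDPs with finite $\mathcal O$ and*
$$A=3,\qquad H\le G^5,\qquad S\le G^{11},\qquad\alpha\ge G^{-21},\qquad|\Theta|\le K,$$
*such that every algorithm has, for some $\theta^\star\in\Theta$,*
$$\mathbb E[\mathcal R_K]\ge2^{-10}\,G^{L-1}\sqrt{K/L}.$$

The construction, given in Appendix D, has $L$ stages. Each stage multiplies the advantage of the correct policy by $G$. For incorrect policies, the signal created in a stage is either blocked or exactly canceled by the signal from the previous stage. The probability of passing a stage is roughly squared each time, which is why about $\log\log K$ stages fit.

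Let $\mathcal R^\star(n,K)$ be the largest minimax expected regret of a class with $S,A,H,\alpha^{-1},\log|\Theta|\le n$.

**Corollary 2.** *For $(2\log_2K)^{21}\le n\le K^{1/4096}$, we have $\mathcal R^\star(n,K)=\sqrt K\cdot n^{\Theta(\log\log_nK)}$.*

Taking $n=(2\log_2K)^{21}$ rules out every bound of the form $\mathrm{poly}(n,\log K)\sqrt K$. This is an asymptotic statement about which guarantees can hold. The values of $K$ involved are very large, and the constants in the two exponents do not match.

## 5 Observation-Wise Experiment Design

Theorems 1 and 2 follow from a deterministic inequality. It says that a model which fits the policies played so far usually predicts the current policy well.

**Theorem 4.** *Let $\pi_1,\dots,\pi_K$ be any policies, let $\theta^\star,\theta_1,\dots,\theta_K\in\Theta$, and let $\beta\ge1$. Suppose that*
$$\sum_{i\le t}D^2\big(\mathbb P^{\pi_i}_{\theta_t},\mathbb P^{\pi_i}_{\theta^\star}\big)\le\beta\qquad\text{for all }t\in[K].\tag{5.1}$$
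*Then*
$$\sum_{t=1}^K\mathrm{TV}\big(\mathbb P^{\pi_t}_{\theta_t},\mathbb P^{\pi_t}_{\theta^\star}\big)\le\alpha^{-1}\Gamma^2\min\{\Gamma^J,\sqrt\kappa\}\sqrt{\beta K}.$$

We outline the argument here and prove it in Appendices B and C.

**One Design per Observation.** For a fixed observation $o$ and action $a$, the one-step error of a model is a seminorm of the true belief. To control this error under $\pi_t$, we need earlier policies that would have played $a$ at $o$ on a spanning set of beliefs. We therefore sort the earlier policies into disjoint designs, separately for each $(o,a)$. On average over observations drawn from the true model, most policies are covered by many designs. This removes the dependence on $|\mathcal O|$.

**The Obstacle.** The data constrain the one-step error only up to the error in the model's own belief. That belief error is weighted by the *model's* emissions, which may concentrate on observations with poor designs. An induction over steps would multiply the error by a polynomial factor $H$ times.

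**Squaring the Failure Probability.** We induct on rarity instead. Suppose that the belief error has mean at most $F$ outside a set of histories of probability $q$. For all but roughly a $q$ fraction of observations, there are enough designs that this set does no harm. For the remaining observations, our designs dominate tail probabilities, so the set spoils only about a $q$ fraction of the target policy's histories. The error is then roughly $\Gamma F$ outside a set of probability roughly $q^2$. After $J$ rounds the exceptional set is negligible.

## 6 Conclusion

We have shown that rich observations leave the regret exponent of revealing POMDPs at $1/2$, and that they cost a factor $n^{\Theta(\log\log_nK)}$. The sharp constant in this exponent remains open, as does the sharp overhead when the problem parameters are smaller than polylogarithmic in $K$. Our results are statistical: OMLE searches over the model class and is not computationally efficient. It would also be interesting to know whether the same regret is possible without a model class.

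## A Technical Results

The following facts are standard (see Liu et al., 2023; Foster et al., 2021). We include their short proofs.

**Lemma A.1.** *With probability at least $1-\delta$, OMLE satisfies $\theta^\star\in\Theta_t$ for all $t$, and (5.1) holds with $\beta=3\iota+2$.*

*Proof.* Let $Z_t(\theta)=\prod_{i<t}p_\theta(\tau^i)/p_{\theta^\star}(\tau^i)$ and $\Sigma_t(\theta)=\sum_{i<t}D^2(\mathbb P_\theta^{\pi_i},\mathbb P_{\theta^\star}^{\pi_i})$. The square root of one likelihood ratio has conditional mean $1-D^2/2\le e^{-D^2/2}$. Hence both $Z_t(\theta)$ and $Z_t(\theta)^{1/2}e^{\Sigma_t(\theta)/2}$ are nonnegative supermartingales starting at $1$. By Ville's inequality, all $2|\Theta|$ of them stay below $e^\iota$ with probability at least $1-\delta$.

The bound on $Z_t$ gives $\theta^\star\in\Theta_t$. Any $\theta\in\Theta_t$ has $Z_t(\theta)\ge e^{-\iota}$, so the second bound gives $\Sigma_t(\theta)\le3\iota$. The term $i=t$ adds at most $2$. ∎

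**Lemma A.2.** *Let $B=2S/\alpha$. For an $\alpha$-revealing emission $\mathbb O$, there is a function $g:\mathcal O\to\mathbb R^S$ such that $\int g(o)\mathbb O(o|s)\,do=e_s$ for all $s$, and $\mathbf 1^\top g(o)=1$ and $\|g(o)\|_1\le B$ for all $o$.*

*Proof.* The functional $\sum_{s'}x_{s'}\mathbb O(\cdot|s')\mapsto x_s$ has norm at most $1/\alpha$ on a subspace of $L^1$. By Hahn–Banach, it is represented by a function $g_s$ with $|g_s|\le1/\alpha$. Replace $g_1$ by $1-\sum_{s\ge2}g_s$, which represents the same functional. ∎

**Lemma A.3.** *For two laws $P,P'$ of a pair $(X,Y)$, we have $\mathbb E_{X\sim P}D^2(P(\cdot|X),P'(\cdot|X))\le4D^2(P,P')$.*

*Proof.* In terms of densities,
$$\sqrt{p(x)}\big(\sqrt{p(y|x)}-\sqrt{p'(y|x)}\big)=\big(\sqrt{p(x,y)}-\sqrt{p'(x,y)}\big)+\big(\sqrt{p'(x)}-\sqrt{p(x)}\big)\sqrt{p'(y|x)}.$$
Each term on the right has $L^2$ norm at most $D(P,P')$. ∎

## B Designs that Dominate Tail Probabilities

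Set $\ell=\lceil\log_2K\rceil$, $\lambda=2^{-\ell}$ and $M=6S\ell^2$. Note that $\Gamma\ge160S^2AHM$. In this section, $\nu_1,\dots,\nu_K$ are measures of mass at most $1$ on the probability simplex in $\mathbb R^S$.

**Definition B.1 (Covering).** A set $\mathcal J\subseteq[K]$ *covers* $t$ if, for every seminorm $\psi\le\|\cdot\|_1$ and every $u\ge\lambda$,
$$\nu_t(\psi>2Su)\le2\sum_{i\in\mathcal J}\nu_i(\psi>u)+\lambda.$$

**Lemma B.1.** *A sequence of indices, none of which is covered by the set of its predecessors, has length at most $M$.*

*Proof.* Each index $t$ in the sequence has a witness $(\psi_t,u_t)$ such that
$$w_t:=\nu_t(\psi_t>2Su_t)>\lambda,\qquad\sum_{i\text{ before }t}\nu_i(\psi_t>u_t)<w_t/2.$$
Split the sequence into $\ell$ groups according to the $j\in\{0,\dots,\ell-1\}$ with $w_t\in(2^{-j-1},2^{-j}]$. It suffices to show that each group has at most $6S\ell$ members.

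Fix a group. For each member $t$, draw a batch of $2^j$ independent points from $\nu_t$, placing any missing mass at the origin. Call $t$ *successful* if

- some point of batch $t$ has $\psi_t>2Su_t$, and
- all points of earlier batches have $\psi_t\le u_t$.

The first event has probability at least $1-e^{-1/2}>1/3$. The second has probability at least $1/2$ by a union bound. They are independent, so $t$ is successful with probability at least $1/6$.

Now track the largest absolute determinant of $S$ vectors chosen from $\lambda e_1,\dots,\lambda e_S$ and the points drawn so far. It starts at $\lambda^S$, never decreases, and never exceeds $1$. Suppose $t$ is successful, and let $v_1,\dots,v_S$ attain the maximum before batch $t$. Then $\psi_t(v_s)\le u_t$ for all $s$. A point $x=\sum_sc_sv_s$ with $\psi_t(x)>2Su_t$ must have some $|c_s|>2$, and replacing $v_s$ by $x$ more than doubles the determinant.

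There are therefore at most $S\ell$ successes. Taking expectations bounds the size of the group by $6S\ell$. ∎

**Lemma B.2.** *For every $I\subseteq[K]$ there are integers $d_t\ge1$ and sets $\mathcal J_t\subseteq I\cap[t]$, indexed by $t\in I$, with*
$$|\mathcal J_t|\le Md_t,\qquad\sum_{t\in I}1/d_t\le3M\ell,$$
*such that for every $c>0$, every seminorm $\psi\le c\|\cdot\|_1$, and every $u\ge\lambda c$,*
$$\nu_t(\psi>2Su)\le\frac2{d_t}\sum_{i\in\mathcal J_t}\nu_i(\psi>u)+\lambda.\tag{B.1}$$

*Proof.* Start with $K$ empty buckets and process $I$ in increasing order. Insert $t$ into the first bucket that does not cover it, and let $d_t$ be the number of that bucket. If all buckets cover $t$, set $d_t=K$ and insert nothing. Let $\mathcal J_t$ be the union of the first $d_t$ buckets just after this operation.

Each of these buckets covers $t$, since any set containing $t$ covers $t$. Averaging their inequalities for the seminorm $\psi/c$ gives (B.1). By Lemma B.1, no bucket ever has more than $M$ members. Hence $|\mathcal J_t|\le Md_t$ and $\sum_t1/d_t\le M(1+\log K)+1\le3M\ell$. ∎

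## C Regret of OMLE

Throughout, we work in the setting of Theorem 4. In Sections C.1 and C.2 we fix an episode $t$. Primed quantities refer to $\theta_t$, while unprimed quantities and all expectations refer to $\theta^\star$. Write $D_i=D(\mathbb P^{\pi_i}_{\theta_t},\mathbb P^{\pi_i}_{\theta^\star})$, and write $\int_{h,o,a}$ for $\sum_{h=1}^H\sum_a\int do$. We append a step $H+1$ with one state and one observation.

### C.1 Decomposing the Error

Define
$$U_h(o,a)=\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o|\cdot)),\qquad x_1=\mu,\qquad x_{h+1}(\tau_h,o,a)=U_h(o,a)x_h(\tau_h).$$
Then $p(\tau_h)=\mathbf 1^\top x_h(\tau_h)$, and the belief is $b_h=x_h/p$. When $p=0$, let $b_h$ be any fixed probability vector. Let $m_h(o)=\sum_s\mathbb O_h(o|s)$. Define the primed versions in the same way, and note that $\int_{h,o,a}m=\int_{h,o,a}m'=HAS$.

Let $g_h$ be the function from Lemma A.2 for $\mathbb O'_h$, and set $C_h=\int g_h(o)\mathbb O_h(o|\cdot)^\top do$. The columns of $C_h$ sum to $1$ and have $\ell_1$ norm at most $B$. Define the *belief error* and the *one-step error* by
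$$\xi_h(\tau_h)=\|b'_h-C_hb_h\|_1,\qquad\psi_{h,o,a}(x)=\big\|\big(U'_h(o,a)C_h-C_{h+1}U_h(o,a)\big)x\big\|_1.$$
The seminorm $\psi_{h,o,a}$ is at most $B(m_h(o)+m'_h(o))\|\cdot\|_1$. Adding and subtracting $U'_hb'_h$ gives
$$\psi_{h,o,a}(b_h)\le m'_h(o)\,\xi_h(\tau_h)+\zeta(\tau_h,o,a),\qquad\zeta:=\|U'_hb'_h-C_{h+1}U_hb_h\|_1.\tag{C.1}$$
Let $\bar\zeta_i(h,o,a)=\mathbb E^{\pi_i}[\pi_i(a|\tau_h,o)\,\zeta(\tau_h,o,a)]$, where $o$ is fixed and the expectation is over $\tau_h$.

**Lemma C.1.** *We have $\mathbb E^{\pi_i}[\xi_h^2]\le16B^2D_i^2$. Moreover, there are functions $\varrho_i(h,o,a)\ge0$ with*
$$\int_{h,o,a}\varrho_i\le4HD_i^2,\qquad\bar\zeta_i\le B\big(2\sqrt{m\varrho_i}+\varrho_i\big).$$

*Proof.* Let $P=\mathbb O_{h+1}(\tilde o|\cdot)^\top U_h(o,a)b_h$, and define $P'$ likewise. Then $\pi_i(a|\tau_h,o)P$ is the density of $(o_h,a_h,o_{h+1})$ at $(o,a,\tilde o)$ given $\tau_h$. Put
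$$\varrho_i(h,o,a)=\mathbb E^{\pi_i}\Big[\pi_i(a|\tau_h,o)\int(\sqrt P-\sqrt{P'})^2d\tilde o\Big].$$
Lemma A.3 and data processing give $\sum_a\int\varrho_i\,do\le4D_i^2$ for each $h$.

The vector $b'_h-C_hb_h$ is the integral of $g_h$ against the difference of the two conditional laws of $o_h$. So $\xi_h$ is at most $2B$ times their Hellinger distance, and the first claim follows.

Similarly, $\zeta=\|\int g_{h+1}(\tilde o)(P'-P)\,d\tilde o\|_1\le B\int|P-P'|\,d\tilde o$. Now use
$$|P-P'|\le2\sqrt P\,|\sqrt P-\sqrt{P'}|+(\sqrt P-\sqrt{P'})^2,$$
together with Cauchy–Schwarz and $\int P\,d\tilde o\le m_h(o)$. ∎

**Definition C.1 (Accuracy).** An index $j$ is *$(q,F)$-accurate* if $\mathrm{TV}(\mathbb P^{\pi_j}_{\theta_t},\mathbb P^{\pi_j}_{\theta^\star})\le q+F$ and, for each $h$, there is a set $\mathcal U$ of histories $\tau_h$ with
$$\mathbb P^{\pi_j}(\mathcal U)\le q,\qquad\mathbb E^{\pi_j}[\xi_h\mathbb 1\{\tau_h\notin\mathcal U\}]\le F.$$

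Every index is $(1,0)$-accurate.

**Lemma C.2.** *Let $\pi=\pi_j$, and let $\mathcal D_h$ be sets of "discarded" triples $(\tau_h,o,a)$. Suppose that $\sum_h\mathbb P^\pi(\mathcal D_h)\le q$ and*
$$\xi_1+\int_{h,o,a}\mathbb E^\pi\big[\pi(a|\tau_h,o)\,\psi_{h,o,a}(b_h)\,\mathbb 1\{(\tau_h,o,a)\notin\mathcal D_h\}\big]\le F/2.$$
*Then $j$ is $(q,F)$-accurate.*

*Proof.* Call a history *clean* if none of its prefixes, including itself, is discarded. At each step, the unclean histories have probability at most $q$.

Let $y_h=x'_h-C_hx_h$ and $Y_h=\int_{\text{clean}}\pi(\tau_h)\|y_h\|_1\,d\tau_h$, so that $Y_1=\xi_1$. We have
$$y_{h+1}=U'_hy_h+(U'_hC_h-C_{h+1}U_h)x_h.$$
Also, $\sum_a\int\pi(a|\tau_h,o)\|U'_h(o,a)y\|_1do\le\|y\|_1$ for every $y$. So $Y_{h+1}-Y_h$ is at most the step-$h$ term of the hypothesis, and $Y_h\le F/2$ for all $h\le H+1$.

The columns of $C_h$ sum to $1$, so $|p'-p|=|\mathbf 1^\top y_h|\le\|y_h\|_1$. It follows that $p\,\xi_h\le|p-p'|+\|y_h\|_1\le2\|y_h\|_1$, which gives the bound on $\xi_h$. Finally, $\mathrm{TV}=\int\pi\,(p-p')_+\le q+Y_{H+1}$. ∎

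### C.2 Squaring the Failure Probability

For each $(h,o,a)$, define measures on beliefs by
$$\nu_i(\cdot)=\mathbb E^{\pi_i}\big[\pi_i(a|\tau_h,o)\,\mathbb 1\{b_h(\tau_h)\in\cdot\}\big],$$
and write $\nu_i[\psi]=\int\psi\,d\nu_i$. Given $I\subseteq[K]$, apply Lemma B.2 separately at each $(h,o,a)$. The resulting $d_j(h,o,a)$ and $\mathcal J_j(h,o,a)$ are measurable in $o$, by the measurable projection theorem applied to the witnesses in Definition B.1.

Define the *leverage* of $j\in I$ as $\mathrm{lev}^I_j=\int_{h,o,a}m/d_j$. By Lemma B.2,
$$\sum_{j\in I}\mathrm{lev}^I_j\le\Lambda:=3HASM\ell.$$
Fix $\eta\ge1/K$ and set $\varepsilon=\sqrt{\beta\eta}$, so that $\lambda\le1/K\le\varepsilon$. Define
$$I_0=[K],\qquad I_{k+1}=\{j\in I_k:\mathrm{lev}_j^{I_k}\le\eta\}.$$
These sets do not depend on $t$, and $|I_k\setminus I_{k+1}|\le\Lambda/\eta$.

**Lemma C.3.** *Suppose that $t\ge1/\eta$ and that every index in $I_k\cap[t]$ is $(q,F)$-accurate, with $q>0$. Then every $j\in I_{k+1}\cap[t]$ is*
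$$\big(q^2/\Gamma+\varepsilon,\ \ \Gamma F+2\Gamma^2B\varepsilon\big)\text{-accurate}.$$

*Proof.* Use the designs for $I_k$. At a triple $(h,o,a)$, abbreviate $d=d_j$, $\mathcal J=\mathcal J_j$, $\psi=\psi_{h,o,a}$ and $c=B(m+m')$. Triples with $c=0$ contribute nothing. Every $i\in\mathcal J$ lies in $I_k\cap[t]$, so it is $(q,F)$-accurate. By (5.1) and Cauchy–Schwarz,
$$\frac1d\sum_{i\in\mathcal J}D_i\le\sqrt{M\beta/d}.\tag{C.2}$$

Let $\vartheta=q/\Gamma^2$. Call the triple

- *negligible* if $\eta d<\varepsilon$,
- *thin* if $\varepsilon\le\eta d<\vartheta$,
- *thick* otherwise.

Since $\int_{h,o,a}m/(\eta d)\le1$, the integral of $m$ is at most $\varepsilon$ over negligible triples and at most $\vartheta$ over thin triples. We now choose the sets to discard in Lemma C.2.

**Negligible triples.** Discard all histories.

**Thick triples.** Discard nothing. We have $\nu_j[\psi]=2S\int_0^c\nu_j(\psi>2Su)\,du$. Bounding the integrand by $1$ for $u<\lambda c$ and by (B.1) otherwise gives
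$$\nu_j[\psi]\le\frac{4S}d\sum_{i\in\mathcal J}\nu_i[\psi]+4S\lambda c\le\frac{4S}d\sum_{i\in\mathcal J}\big(m'\,\mathbb E^{\pi_i}[\xi_h]+\bar\zeta_i\big)+4S\lambda c,\tag{C.3}$$
where the second step is (C.1). Accuracy, Cauchy–Schwarz and Lemma C.1 give $\mathbb E^{\pi_i}[\xi_h]\le F+4B\sqrt q\,D_i$. By (C.2) and $\eta d\ge\vartheta$,
$$\frac1d\sum_{i\in\mathcal J}\mathbb E^{\pi_i}[\xi_h]\le MF+4B\varepsilon\sqrt{Mq/\vartheta}\le M(F+4\Gamma B\varepsilon).$$

**Thin triples.** Define $\nu_i^\circ$ like $\nu_i$, but with the exceptional set $\mathcal U$ of index $i$ removed. Then $\nu_i(\psi>u)\le q+\nu_i^\circ(\psi>u)$, and (C.1) gives $\nu_i^\circ[\psi]\le m'F+\bar\zeta_i$. By (B.1), for $u\ge\lambda c$,
$$\nu_j(\psi>2Su)\le2Mq+\frac2d\sum_{i\in\mathcal J}\nu_i^\circ(\psi>u)+\lambda.\tag{C.4}$$
Let $u_0\le c$ be the smallest $u\ge0$ with $\nu_j(\psi>2Su)\le4Mq$. It exists by right-continuity. Discard the histories with $\psi(b_h)>2Su_0$.

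For $\lambda c\le u<u_0$, the term $2Mq$ in (C.4) is less than half of the left side, so it can be absorbed. The retained error is therefore at most
$$2S\int_0^{u_0}\nu_j(\psi>2Su)\,du\le\frac{8S}d\sum_{i\in\mathcal J}(m'F+\bar\zeta_i)+6S\lambda c.$$

**Summing the discarded probability.** The conditional density of $o_h$ is at most $m_h$. So the total discarded probability is at most $\varepsilon+4Mq\vartheta\le\varepsilon+q^2/\Gamma$.

**Summing the retained error.** At every thin or thick triple, the retained error is at most
$$8SM\,m'(F+4\Gamma B\varepsilon)+\mathrm{rem},\qquad\mathrm{rem}:=\frac{8S}d\sum_{i\in\mathcal J}\bar\zeta_i+6S\lambda c.$$
Let $\varrho=\sum_{i\le t}\varrho_i$, so that $\int_{h,o,a}\varrho\le4H\beta$. By Lemma C.1,
$$\frac1d\sum_{i\in\mathcal J}\bar\zeta_i\le B\Big(2\sqrt{Mm\varrho/d}+\varrho/d\Big).$$
We integrate this over non-negligible triples. For the first term use Cauchy–Schwarz and $\mathrm{lev}_j^{I_k}\le\eta$. For the second use $1/d\le\eta/\varepsilon$. The result is at most $B(4\sqrt{MH}+4H)\varepsilon\le8BMH\varepsilon$.

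Next, $\xi_1$ does not depend on the policy. Lemma C.1 thus gives $t\,\xi_1^2\le16B^2\beta$, and so $\xi_1\le4B\varepsilon$. Hence
$$\xi_1+\int_{\text{non-negligible}}\mathrm{rem}\le(4+64SMH+12S^2AH)B\varepsilon\le80S^2AHM\,B\varepsilon.\tag{C.5}$$
The left side of the hypothesis in Lemma C.2 is therefore at most
$$8S^2AHM(F+4\Gamma B\varepsilon)+80S^2AHM\,B\varepsilon\le\tfrac12\big(\Gamma F+2\Gamma^2B\varepsilon\big).$$
Lemma C.2 completes the proof. ∎

### C.3 Proofs of the Upper Bounds

*Proof of Theorem 4.* Write $\mathrm{TV}_t$ for the $t$-th summand. We use the following counting fact. Suppose $Z\ge1$ and that, for every $\eta\ge1/K$, at most $Z/\eta$ episodes have $\mathrm{TV}_t>C\sqrt\eta$. Taking $\eta=2Z/r$ shows that the $r$-th largest summand is at most $C\sqrt{2Z/r}$. Hence
$$\sum_t\mathrm{TV}_t\le2C\sqrt{2ZK}.\tag{C.6}$$
Since $J\le\ell$, we also have $J\Lambda+1\le4HASM\ell^2\le HAM^2$.

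**The general bound.** Fix $\eta\ge1/K$, and let $t\in I_J$ with $t\ge1/\eta$. We claim that $\mathrm{TV}_t\le5\Gamma^{J+1}B\varepsilon$. This is trivial if $\varepsilon>1$. Otherwise, apply Lemma C.3 $J$ times, starting from $(q_0,F_0)=(1,0)$. Since $\Gamma\ge8$, induction gives
$$q_k\le\Gamma^{-(2^k-1)}+2\varepsilon,\qquad F_k=2\Gamma^2B\varepsilon\,\frac{\Gamma^k-1}{\Gamma-1}\le4\Gamma^{k+1}B\varepsilon.$$
By the choice of $J$, we have $\Gamma^{-(2^J-1)}\le1/K\le\varepsilon$. The claim follows from $\mathrm{TV}_t\le q_J+F_J$.

At most $(J\Lambda+1)/\eta$ episodes were excluded. So (C.6) applies with $Z=HAM^2$ and $C=5\Gamma^{J+1}B\sqrt\beta$. As $20\sqrt2\,SM\sqrt{HA}\le\Gamma$, the sum is at most $\alpha^{-1}\Gamma^{J+2}\sqrt{\beta K}$.

**The envelope bound.** Let $\bar m_h(o)=S\max_{\theta,s}\mathbb O_h^\theta(o|s)$, which dominates both $m_h$ and $m'_h$. Use the designs for $I=[K]$. All but $(\kappa\Lambda+1)/\eta$ episodes satisfy both $t\ge1/\eta$ and $\int_{h,o,a}\bar m/d_t\le\eta$.

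For such an episode, take $j=t$ in the proof of Lemma C.3. Discard the negligible triples, and apply (C.3) to all the others with $\mathbb E^{\pi_i}[\xi_h]\le4BD_i$. By (C.2) and Cauchy–Schwarz, the belief errors contribute at most
$$16SB\sqrt{M\beta}\int_{h,o,a}\frac{m'}{\sqrt{d_t}}\le16SB\sqrt{M\beta}\sqrt{HAS\,\eta}\le16S^2AHM\,B\varepsilon.$$
The other terms are bounded by (C.5). Lemma C.2 then gives $\mathrm{TV}_t\le2\Gamma B\varepsilon$. Apply (C.6) with $Z=\kappa HAM^2$ and $C=2\Gamma B\sqrt\beta$. ∎

*Proof of Theorems 1 and 2.* On the event of Lemma A.1, optimism gives $V_{\theta^\star}(\pi_{\theta^\star})\le V_{\theta_t}(\pi_t)$. Total rewards lie in $[0,1]$, so the regret of episode $t$ is at most $\mathrm{TV}_t$. Now apply Theorem 4. ∎

*Proof of Corollary 1.* For $x\ge0$, we have $1+x\le(1+\varsigma x)/\varsigma\le2^{1+\varsigma x}/\varsigma$. Taking $x=\log_\Gamma K$ gives $J\le2+\log_2(1/\varsigma)+\varsigma\log_\Gamma K$. ∎

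## D Impossibility of Polynomial Overhead

The notation of this section is independent of Appendices B and C.

### D.1 Construction

**Parameters.** Let $P=G^{2^L}$, $N=8G^3$ and $H=L(N+1)+1$. The hypotheses of Theorem 3 give
$$G\ge512,\quad2^L\le G,\quad G^4\le P\le K^{1/128},\quad(N+1)^L\le P^2,\quad H\le G^5\le P^2.$$
A *secret* is a tuple $\theta=(u_1^\star,\dots,u_L^\star)$, where $u_k^\star$ is a string of $2^k\log_2G$ bits. There are at most $P^2$ secrets, and each has at most $G/64$ bits. Let $z_k^\star=(u_1^\star,\dots,u_{k-1}^\star)$, so that $z_1^\star$ is empty.

A uniformly random string equals $z_k^\star$ with probability $p_k=G^{-(2^k-2)}$, for $k\le L+1$. Put $q_k=p_1\cdots p_k$ and $q=q_L$. Then
$$p_{k+1}/q_k=G^{-2k},\qquad q\ge P^{-2}.\tag{D.1}$$
Finally, set
$$v_k=\frac{q\,G^{k-1}}{2(N+1)^L},\qquad w=\frac1{32\,v_1\sqrt{LK}}.$$
These choices give
$$w\le w/q\le P^6/(16\sqrt K)\le1/2.\tag{D.2}$$

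**Codes.** The *bias* of $x\in\mathbb F_2^N$ is $N^{-1}\sum_i(-1)^{x(i)}$. For each $k$, fix a linear map $\mathrm{Enc}_k$ from strings of $2^k\log_2G$ bits to $\mathbb F_2^N$, such that every nonzero string is sent to a word of absolute bias at most $1/(2G)$. This is a small-bias code (Naor and Naor, 1993).

Such a map exists. By Hoeffding's inequality, a random linear map fails on a given string with probability at most $2e^{-G}$, and there are at most $2^{G/64}$ strings. The map is injective, so it has a linear left inverse $\mathrm{Dec}_k$. Let $x_k^\star=\mathrm{Enc}_k(u_k^\star)$.

**Steps and Actions.** The actions are $0$, $1$ and $\mathsf{quit}$. An episode consists of $L$ stages and a final step. Stage $k$ has $N$ *writing steps*, whose actions spell a word $x_k$, followed by one *gate*. The learner passes the gate by playing $0$ or $1$. Let $u_k=\mathrm{Dec}_k(x_k)$.

**Observations.** Let $\gamma=1/H$ and $\rho=1/(SH)$. With probability $\gamma$, state $s$ emits a *label* in $[S]$, drawn from $(1-\rho)\mathrm{Unif}+\rho\,\delta_s$. Otherwise it emits a *plain symbol*, from an alphabet disjoint from the labels. The plain symbol is

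- a blank at a writing step,
- a string $z_k$ of the same length as $z_k^\star$ at gate $k$,
- a sign $\pm$ at the final step.

Plain symbols are uniform unless stated otherwise. Whatever their distributions,
$$\Big\|\sum_sx_s\mathbb O_h(\cdot|s)\Big\|_1\ge(1-\gamma)|\mathbf 1^\top x|+\gamma\big(\rho\|x\|_1-|\mathbf 1^\top x|\big)\ge\gamma\rho\|x\|_1.$$
So all our models are $\alpha$-revealing with $\alpha=1/(SH^2)$.

**Rewards.** For $h<H$, the reward is $1/(2H)$ if $o_h$ is plain or $a_h=\mathsf{quit}$, and $0$ otherwise. The final reward is $\frac12\mathbb 1\{o_H=+\}$. Let $\bar V=\frac{H-1}{2H}+\frac{1-\gamma}4$.

**Legal Trajectories.** A trajectory is *legal* if every step $h<H$ strictly before the first $\mathsf{quit}$ satisfies two rules.

1. The observation is plain.
2. If the step is gate $k$, then $x_k=\mathrm{Enc}_k(u_k)$ and $z_k=(u_1,\dots,u_{k-1})$.

Over all gates, Rule 2 consists of at most $L(N+G)\le2H$ linear equations over $\mathbb F_2$. Each belongs to one gate, and involves earlier actions and at most one bit of that gate's string.

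**Hidden States.** There are two absorbing states, $\mathsf{off}$ and $\mathsf{caught}$. The final plain symbol of $\mathsf{caught}$ is $+$ with probability $1/4$. The action $\mathsf{quit}$ sends every state except $\mathsf{caught}$ to $\mathsf{off}$. An episode starts in the *auditor* with probability $1-w$ and in the *amplifier* with probability $w$.

The **auditor** does not depend on $\theta$. Its state holds a uniformly chosen equation, the running parity of the actions in that equation, and an independent uniform bit. If the equation involves a bit of $z_k$, then at gate $k$ the string is uniform conditioned on that bit being equal to the stored bit. At the equation's gate, the auditor moves to $\mathsf{caught}$ if the learner passes and the stored values violate the equation. Otherwise it moves to $\mathsf{off}$.

During stage $k$, the state of the **amplifier** holds

- bits $\chi_j$ and $\omega_j$ for $k\le j\le L$,
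- a sign $\sigma$ and a counter $c\in\mathbb Z_{N+1}$,
- an index $i\in[N]$ and a bit $y$.

Initially these are independent, with $\chi_j\sim\mathrm{Ber}(p_j)$, $\omega_j\sim\mathrm{Ber}(\frac1{N+1})$, $y=0$, and $\sigma,c,i$ uniform. The amplifier evolves as follows.

1. At the $j$-th writing step, $c$ increases by one if the action differs from $x_k^\star(j)$. If $j=i$, the action is stored in $y$.
2. At gate $k$, the plain symbol is $z_k^\star$ if $\chi_k=1$, and is uniform over the other strings if $\chi_k=0$. At gate $1$ it is always the empty string.
3. When the gate is passed, a new sign is drawn. If all of $\chi_k,\omega_k,\dots,\chi_L,\omega_L$ equal $1$, its mean is
$$\frac12\Big(\frac G{N+1}\Big)^{k-1}(-1)^{y+x_k^\star(i)}-\sigma\,\varphi\Big(1-\frac{2c}N\Big),\qquad\varphi(t):=Gt\cdot\mathbb 1\Big\{|t|\le\frac1{2G}\Big\}.\tag{D.3}$$
This lies in $[-1,1]$. Otherwise its mean is $0$.
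4. At the same time, the new counter is set to $0$ if $\omega_k=1$, and to a uniform nonzero value if $\omega_k=0$. The index is redrawn uniformly, $y$ is reset, and $\chi_k,\omega_k$ are erased.
5. At the final step, the plain symbol is $\sigma$.

The total number of states is $S\le4\cdot4^LN(N+1)+8H+2\le G^{11}$, and hence $\alpha\ge G^{-21}$.

The class $\Theta$ contains one model for each secret, and a *null model*, denoted $0$. The null model differs only in its amplifier, which emits uniform gate strings, draws all signs uniformly, and never increments the counter. Thus $|\Theta|\le P^2+1\le K$.

### D.2 Likelihood Ratios

Let $\mathbb Q^\pi$ be the law in which each observation is, independently, a uniform label with probability $\gamma$ and a uniform plain symbol otherwise. Let $\mathcal L_\theta(\tau)$ and $\mathcal L_0(\tau)$ be the likelihood ratios with respect to $\mathbb Q^\pi$ of an episode started in the amplifier. They do not depend on $\pi$, and
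$$\mathbb P_\theta^\pi-\mathbb P_0^\pi=w(\mathcal L_\theta-\mathcal L_0)\,\mathbb Q^\pi.$$

Along any hidden path, the labels contribute a factor between $(1-\rho)^H\ge1/2$ and $(1+1/H)^H\le e$. In the amplifier, gate $k$ contributes at most $1/p_k$ and the final sign at most $2$. In the auditor, the gate factor averages to $1$ over the stored bit, and the final sign contributes at least $1/2$. Therefore
$$0\le\mathcal L_\theta,\mathcal L_0\le2e/q,\qquad\mathbb P_\theta^\pi,\ \mathbb P_0^\pi\ge\mathbb Q^\pi/8.\tag{D.4}$$

**Lemma D.1.** *In the null model, always quitting has value $\bar V$, and every policy satisfies*
$$V_0(\pi)\le\bar V-\mathbb Q^\pi(\mathrm{illegal})/(128H).$$

*Proof.* In the null model, the final sign is unbiased unless the state is $\mathsf{caught}$. This gives the first claim and shows that $V_0(\pi)\le\bar V$.

A violation of Rule 1 loses $1/(2H)$, and by (D.4) its probability is at least $1/8$ of its $\mathbb Q^\pi$-probability.

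Now consider a history $\tau_H$ that violates only Rule 2, and fix a violated equation. The auditor is selected and holds this equation with probability at least $1/(4H)$. The labels contribute a factor of at least $1/2$. So the joint probability of $\tau_H$ and $\mathsf{caught}$ is at least $\mathbb Q^\pi(\tau_H)/(8H)$. Being caught loses $(1-\gamma)/8\ge1/16$ in expectation. ∎

The next lemma contains the cancellation. Let $t_k$ be the bias of $x_k+x_k^\star$, and define
$$W_0=0,\qquad W_1=v_1t_1,\qquad W_k=\frac{v_k}{q_k}\,\mathbb 1\{u_j=u_j^\star\text{ for all }j\le k\}\quad(k\ge2).$$

**Lemma D.2.** *If a legal trajectory passes exactly $k$ gates before quitting or ending, then $|\mathcal L_\theta-\mathcal L_0|\le e|W_k|$. Moreover, the optimal value of model $\theta$ is at least $\bar V+\Delta$, where $\Delta=wv_L/16$.*

*Proof.* For a legal history without a $\mathsf{quit}$, consider the amplifier's joint probability of the history and the current state, divided by the $\mathbb Q^\pi$-probability of the history. This is a measure on states.

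In the null model it is a probability distribution, which we call the *baseline*. Under the baseline, the remaining bits and $\sigma,c,i$ are independent with their initial laws, and $y$ is determined by $i$ and the actions.

We claim that under $\theta$, after $k$ gates, the measure is
$$\text{baseline}+W_k\cdot\sigma\,\mathsf m.$$
Here $\mathsf m$ is the distribution in which all remaining bits $\chi_j,\omega_j$ are $1$, the variables $\sigma,i$ are uniform and independent, $y$ is as in the baseline, and $c$ is the number of mismatches written so far in the current stage. We call the second term the *signal*.

The claim holds initially. Writing steps preserve it, because a shift preserves the uniform law of the counter.

Consider passing gate $k$. Weighting by the likelihood ratio of $z_k$ conditions the baseline on $\chi_k=\mathbb 1\{z_k=z_k^\star\}$, and multiplies the signal by $\mathbb 1\{z_k=z_k^\star\}/p_k$. Split the law of the new sign into its uniform part and its bias.

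The uniform part maps the conditioned baseline to the new baseline. It maps the signal to zero, since the old sign is erased.

The bias is nonzero only when all the bits are $1$, and in that case the new counter is $0$. It therefore produces a new signal. Its coefficient, say $\widetilde W_k$, is the integral of (D.3) over these states. If $z_k=z_k^\star$, the conditioned baseline gives them mass $(q/q_k)(N+1)^{-(L-k+1)}$. Under the baseline, only the first term of (D.3) has nonzero integral. Under the signal, only the second term does, and $1-2c/N=t_k$. Hence
$$q_k\widetilde W_k=\mathbb 1\{z_k=z_k^\star\}\big(v_kt_k-q_{k-1}W_{k-1}\,\varphi(t_k)\big).$$

For $k=1$ this gives $\widetilde W_1=v_1t_1$. For $k\ge2$, legality makes the indicator equal to $1$ exactly when $u_j=u_j^\star$ for all $j<k$. In that case $q_{k-1}W_{k-1}=v_{k-1}$, and there are two possibilities.

- If $u_k\ne u_k^\star$, then $|t_k|\le1/(2G)$. The bracket is $v_kt_k-Gv_{k-1}t_k=0$.
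- If $u_k=u_k^\star$, then $t_k=1$ and $\varphi(1)=0$. The bracket is $v_k$.

So $\widetilde W_k=W_k$, which proves the claim.

Now consider the observation at the step of the first $\mathsf{quit}$, or at the final step if there is none. Changing $\sigma$ changes its likelihood ratio by at most $2$. In particular, the ratio of a gate string does not depend on $\sigma$. The signal thus contributes at most $|W_k|$. Later observations come from $\mathsf{off}$ and contribute a common factor of at most $e$. This proves the first statement.

For the second, consider the policy that writes $x_1^\star,\dots,x_L^\star$, and quits forever as soon as continuing would be illegal. It collects every reward before step $H$ and is never caught. Exactly one history reaches step $H$ without quitting. It has $\mathbb Q^\pi$-probability $(1-\gamma)^{H-1}q$ and $W_L=v_L/q$. The value of this policy is therefore $\bar V+w(1-\gamma)^Hv_L/4\ge\bar V+\Delta$. ∎

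Write $\operatorname{avg}_\theta$ for the uniform average over secrets.

**Lemma D.3.** *For every policy $\pi$,*
$$\operatorname{avg}_\theta\ \mathbb E_{\mathbb Q^\pi}\big[(\mathcal L_\theta-\mathcal L_0)^2\,\mathbb 1\{\mathrm{legal}\}\big]\le e^2Lv_1^2.$$

*Proof.* Split according to the number $k$ of gates passed, and apply Lemma D.2. The case $k=0$ contributes nothing, and $k=1$ contributes at most $e^2v_1^2$.

Let $k\ge2$. Under $\mathbb Q^\pi$, legally passing $k$ gates has probability at most $q_k$, because each uniform gate string must equal a string that is already determined. For a fixed trajectory, $\operatorname{avg}_\theta W_k^2=v_k^2p_{k+1}/q_k^2$. By (D.1), this case contributes at most $e^2v_k^2G^{-2k}\le e^2v_1^2$. ∎

### D.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Fix an algorithm, and let $n_{\rm ill}=\mathbb E_0\sum_t\mathbb Q^{\pi_t}(\mathrm{illegal})$.

**Case 1: $n_{\rm ill}>K/(16P^{12})$.** By Lemma D.1, the expected regret in the null model is at least $K/(2^{11}P^{14})$. Since $\sqrt K\ge P^{64}$, this exceeds $G^L\sqrt K$.

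**Case 2: $n_{\rm ill}\le K/(16P^{12})$.** Bounding KL divergence by $\chi^2$ divergence and using (D.4),
$$\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_\theta^\pi)\le8w^2\,\mathbb E_{\mathbb Q^\pi}\big[(\mathcal L_\theta-\mathcal L_0)^2\big].$$
Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the whole interaction. Apply the chain rule, using Lemma D.3 on legal trajectories and (D.4) on illegal ones. With (D.2), this gives
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le8e^2w^2v_1^2LK+32e^2(w/q)^2\,n_{\rm ill}\le\tfrac1{16}+\tfrac1{16}.$$
By Pinsker's and Jensen's inequalities, $\operatorname{avg}_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/4$.

For a policy $\pi$, let $X_\theta(\pi)=w\,\mathbb E_{\mathbb Q^\pi}[|\mathcal L_\theta-\mathcal L_0|\,\mathbb 1\{\mathrm{legal}\}]$. By (D.2), we have $2ew/q\le1/(128H)$. So (D.4) and Lemma D.1 give
$$V_\theta(\pi)\le V_0(\pi)+\frac{2ew}q\,\mathbb Q^\pi(\mathrm{illegal})+X_\theta(\pi)\le\bar V+X_\theta(\pi).$$
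By Lemma D.3, $\operatorname{avg}_\theta X_\theta(\pi)\le ewv_1\sqrt L\le\Delta/4$, where we used $G\ge512$ and $L\ge2$.

Let $f_\theta(\pi)=\min\{\Delta,\ V_\theta(\pi_\theta)-V_\theta(\pi)\}\in[0,\Delta]$. Lemma D.2 gives $f_\theta\ge\Delta-X_\theta$. Hence $\operatorname{avg}_\theta f_\theta(\pi)\ge3\Delta/4$ for every $\pi$. Changing measure from $\mathbb P_\theta$ to $\mathbb P_0$,
$$\operatorname{avg}_\theta\mathbb E_\theta[\mathcal R_K]\ge\operatorname{avg}_\theta\mathbb E_0\sum_tf_\theta(\pi_t)-\frac{K\Delta}4\ge\frac{K\Delta}2=2^{-10}\,G^{L-1}\sqrt{K/L}.\qquad∎$$

*Proof of Corollary 2.* For the upper bound, apply Theorem 1 with $\Gamma=n^7$ and $\delta=1/K$. Then $\beta=O(n)$ and $J=O(\log\log_nK)$, and the failure event adds at most $1$ to the expected regret.

For the lower bound, let $G$ be the largest power of two with $G\le n^{1/21}$. Then $G\ge\log_2K$, $G\ge n^{1/42}$, and $L\ge\log_2\log_nK-8\ge4$. The class in Theorem 3 has $S,A,H,\alpha^{-1},\log|\Theta|\le n$. Since $2^{10}\sqrt L\le G^2$, its minimax regret is at least
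$$\sqrt K\,G^{L-3}\ge\sqrt K\cdot n^{(\log_2\log_nK-11)/42}.$$
As $\log_2\log_nK\ge12$, the exponent is $\Omega(\log\log_nK)$. ∎
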